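# Slow cooling and self-quenching in simulated annealing with local search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simulated annealing algorithm of Dekkers and Aarts mixes uniform Metropolis trials with descent steps, and cools at a rate set by the standard deviation observed in each finite chain. We ask which point it holds when it passes a prescribed temperature, if the chain length is fixed, chains of zero deviation are ignored, and the cooling is made infinitely slow.

Consider gradient steps on a Morse function in dimension at least three, under a condition on the saddles that holds for small step sizes. We find an explicit critical temperature, independent of the chain length, below which the schedule quenches itself. The point held then converges to a set of local minima singled out by an explicit exponent. We construct smooth functions for which it converges to a non-global minimum and, without the saddle condition, to a saddle point. For a uniformly contracting local search with the same superlinear order at all minima, it converges to a global minimum, and the expected number of chains is only polylogarithmic in the inverse cooling rate.

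**keywords:** global optimization, simulated annealing, adaptive cooling, local search.

## 1. INTRODUCTION

An annealing algorithm consists of a rule for producing points and a rule for lowering the temperature. We study the two rules proposed by Dekkers & Aarts [1988].

Let $S\subset\mathbb R^n$ be compact with positive volume, let $\mu$ be the uniform distribution on $S$, and let $f:S\to\mathbb R$ be continuous. One step of local search is a Borel map $D:S\to S$ with $f(Dx)\le f(x)$. Fix $t\in(0,1)$, an integer $L\ge2$ and an initial inverse temperature $\beta_0>0$.

**Definition 1.1:** A *trial* from $x$ at inverse temperature $\beta$ is, with probability $1-t$, a *descent step* to $Dx$. Otherwise a *proposal* $y\sim\mu$ and a uniform number $w\in[0,1]$ are drawn. The outcome is then $y$ if $w\le e^{-\beta(f(y)-f(x))}$, and $x$ if not. □

**Definition 1.2:** *Chain* $k\ge0$ consists of the outcomes of $L$ successive trials at $\beta_k$. The first point of chain 0 is drawn from $\mu$. If $\sigma_k$ is the standard deviation of the $L$ function values of chain $k$, then

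$$\beta_{k+1}=\beta_k+\Delta_k,\qquad \Delta_k=\eta/\sigma_k,\qquad \eta=\tfrac13\ln(1+\delta).\tag{1.1}$$

Here $\delta>0$ is the *distance parameter*. If $\sigma_k=0$ we put $\Delta_k=0$. □

**Definition 1.3:** For $b>\beta_0$, the *last chain* is the one with $\beta_k<b\le\beta_{k+1}$. Its last point $Y(b)$ is the *result*. □

We have made two choices. Without the convention for $\sigma_k=0$, one chain of rejections would set the temperature to zero, whatever $\delta$ is. Also, we stop at a prescribed temperature, whereas Dekkers & Aarts use a smoothed derivative test, which we do not analyse.

Dekkers & Aarts expect that more careful cooling makes their algorithm more reliable. It is therefore natural to ask what happens to $Y(b)$ as $\delta\downarrow0$. One might expect a sample from the equilibrium at $b$. However, descent steps make $\sigma_k$ small, and a small $\sigma_k$ makes (1.1) cool fast. We show that this feedback decides the outcome.

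– *A critical temperature.* Take gradient steps on a Morse function, with $n\ge3$ and a condition on the saddles that holds for small step sizes. The critical value $\beta^*$ is the value of $\beta$ beyond which some local minimum satisfies

$$\Big(1+\frac{t}{1-t}\,a\Big)\,r_1r_2<1 .$$

Here $a$ is the probability of accepting a proposal from that minimum, and $r_1,r_2$ are the two largest contraction factors of $D$ there. Intervals before $\beta^*$ take of order $1/(\delta\ln(1/\delta))$ chains in expectation, and intervals beyond $\beta^*$ take $O(\delta^{-s})$ chains with $s<1$. For $b>\beta^*$ the result concentrates on minima singled out by an explicit exponent (Corollary 3.1).

– *Slow cooling can fail.* For every $b$ there are smooth functions for which $Y(b)$ converges to a non-global minimum, and others for which it converges to a saddle point. In the first case the limiting failure probability at all lower temperatures is at least a power of the temperature, while in equilibrium it is exponentially small (Theorem 4.1).

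– *Fast local search.* If $D$ contracts uniformly and has the same order $p>1$ at all minima, then $Y(b)$ converges to the global minima for every $b>\beta_0$. The expected number of chains is a power of $\ln(1/\delta)$ (Theorem 3.2).

Section 2 develops the theory for a general local search. Section 3 applies it to gradient steps and to superlinear methods. Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2. SELF-QUENCHING: THEORY

### 2.1 *Origin of the Problem*

Rule (1.1) is due to Aarts & Van Laarhoven [1985], who designed it for discrete problems in order to keep successive equilibria close. On a finite set the positive values of $\sigma_k$ are bounded below, so $\Delta_k=O(\delta)$. On a continuous domain with local search there is no such bound.

The experiments of Dekkers & Aarts suggest that the difference matters. For the Goldstein–Price function they report 563 evaluations with $L=20$ and $\delta=0.1$, which allows about 28 chains. Under the Gibbs distribution near a nondegenerate minimum in the plane, $\sigma\approx1/\beta$. At that rate, 28 chains would lower the temperature by a factor of only about 2.4.

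### 2.2 *Earlier Work*

The rigorous results known to us are of two kinds.

– In the first kind, the temperature tends to zero and the algorithm runs for ever. Hajek [1988] treats prescribed schedules on finite sets. Bélisle [1992] and Locatelli [2000] treat continuous domains and allow the schedule to depend on the past.

– In the second kind, each temperature step is estimated from a good or a large sample. Štefankovič, Vempala & Vigoda [2009] use a sampling oracle. Giraud & Del Moral [2017] study large populations of particles.

Neither kind covers slow cooling driven by a sample of fixed size from one trajectory. Recent work that combines annealing noise with gradient descent (Kontoyiannis & Meyn [2026]) does not use this feedback either.

Several of our ideas have precedents. Rudolph [1999] showed that self-adaptation of mutation sizes can destroy global convergence. Manrubia & Zanette [1999] obtained power laws from multiplicative processes with resets. Fedotov & Falconer [2012] described aggregation at the site with the smallest waiting-time exponent. Formula (3.1) below has the form of the dimension formula of Kaplan & Yorke [1979]. Lemma 2.3 adapts the proof of the renewal theorem in Feller [1971].

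### 2.3 *The Mathematical Model*

Put $\tau=t/(1-t)$, $\Omega=\max f-\min f$ and $V(v)=\mu\{f\le v\}$. The *gain* of a descent step is $g(x)=f(x)-f(Dx)$. We assume the following conditions, which are verified for two classes of methods in Section 3.

(C1) $V$ is Lipschitz.

(C2) $g(Dx)\le Cg(x)$ for all $x$. For $\mu$-almost all $y$, $g(D^ly)>0$ for all $l\ge0$.

(C3) For each $u>0$, each orbit of $D$ has at most $C$ terms with $u<g\le2u$.

(C4) There is a finite set $Z$ of fixed points of $D$, at which $D$ is continuous, such that $g$ is bounded away from zero outside every neighbourhood of $Z$.

By (C4) there is a $u_0>0$ such that $\{g\le u_0\}$ splits into disjoint pieces, one around each $z\in Z$, and $D$ maps no point of one piece into another. For $u\le u_0$, let $A_z(u)$ be the part of the piece around $z$ on which $g\le u$.

Limits are taken as $\eta\downarrow0$ unless stated otherwise. The letters $c,C$ denote positive constants independent of $\eta$, $k$ and $u$, and $\asymp$ means equality up to such constants. The history before chain $k$ is $\mathcal F_k$. For an interval $I$, $T(I)$ is the number of $k$ with $\beta_k\in I$. We put $\bar b=b+1$.

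**Definition 2.1:** A *run* starts with the first point or with an accepted proposal, and ends just before the next accepted proposal. A chain is *pure* if all its points belong to one run, and *mixed* otherwise. □

**Definition 2.2:** A chain is *fresh* if its first trial is a proposal with $w\le e^{-\bar b\Omega}$. Chain 0 also counts as fresh. □

Given the past, each later chain is fresh with probability $p_0=te^{-\bar b\Omega}$. From a fresh chain with $\beta_k\le\bar b$ onwards, the algorithm is a copy of itself started at $\beta_k$.

The standard deviation of $L$ numbers lies between their range and their range divided by $\sqrt{2L}$. A pure chain with $\sigma_k>0$ and first point $x$ contains $Dx$. Hence, by (C2),

$$\sigma_k\asymp g(x),\qquad\text{and } g\le C\sigma_k\text{ at all points of the chain.}\tag{2.1}$$

Different such chains of one run begin at different terms of its orbit. Summing over dyadic ranges of $g$ with (C3), we obtain a constant $C_0$ such that

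$$\text{the pure chains that a run completes before visiting }\{g\le u\}\text{ raise }\beta\text{ by less than }C_0\eta/u.\tag{2.2}$$

Next define

$$a(v,\beta)=\int e^{-\beta(f(y)-v)^+}\mu(dy),\qquad \theta(v,\beta)=\frac1{1+\tau a(v,\beta)}.$$

At constant $\beta$, a run leaves $x$ by a descent step with probability $\theta(f(x),\beta)$. For bounded $\beta$, $\ln\theta$ is Lipschitz in both arguments.

**Definition 2.3:** $G_z(u,\beta)$ is the probability that a run at constant $\beta$, started from $\mu$, visits $A_z(u)$. Thus

$$G_z(u,\beta)=\int\prod_{l<N(y)}\theta(f(D^ly),\beta)\,\mu(dy),\tag{2.3}$$

where $N(y)$ is the first $l$ with $D^ly\in A_z(u)$, and the integrand is 0 if there is none. $G(u,\beta)$ is defined likewise for the set $\{g\le u\}$. Both functions are nondecreasing in $u$ and $\beta$. □

**Definition 2.4:** A value $\beta$ is *regular* if $G(u,\beta)=O(u)$ as $u\downarrow0$. It is *singular*, with exponent $s\in(0,1)$, if $G(u,\beta)\ge cu^s$ for $u\le1$. □

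**Definition 2.5:** A point $z\in Z$ is *negligible at* $\beta$ if, for some $\varepsilon>0$,

$$G_z(u,\beta+\varepsilon)=O\big(u+u^\varepsilon G(u,\beta-\varepsilon)\big)\qquad(u\downarrow0).$$

The set $\Lambda(b)$ of *leaders* consists of those $z$ that fail to be negligible at some $\beta\in[\beta_0,b]$. □

### 2.4 *Asymptotic Behaviour of the Schedule*

**Lemma 2.1:** *On $\{\beta_k\le\bar b\}$, for $0<u\le1$,*

$$\Pr\{\text{chain }k\text{ is mixed},\ \sigma_k\le u\mid\mathcal F_k\}\le Cu,\qquad \Pr\{0<\sigma_k\le u\mid\mathcal F_k\}\ge cu.\tag{2.4}$$

*Moreover,*

$$E\,T([\beta_0,\bar b])\le \frac{C}{\eta\ln(1/\eta)}.\tag{2.5}$$

**Proof:** In a mixed chain with $\sigma_k\le u$, one of the trials $2,\dots,L$ proposes a value within $\sqrt{2L}\,u$ of the current value. So (C1) gives the first bound.

Choose $v_0$ with $V(v_0)=\frac12$. From $\{f\le v_0\}$, a trial is a rejected proposal with probability at least $t(1-a(v_0,\beta_0))>0$. Cut the range of $f$ into $\lceil\Omega/u\rceil$ equal intervals. By the Cauchy–Schwarz inequality, two independent uniform points lie in $\{f\le v_0\}$ and have values in the same interval with probability at least $cu$. Their values differ almost surely. Let the first two trials accept two such points, and let the other trials be rejections. This gives the second bound.

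Consequently $E[\min(\Delta_k,1)\mid\mathcal F_k]\ge\int_\eta^1c\eta\,dv/v=c\eta\ln(1/\eta)$. The sum of $\min(\Delta_k,1)$ over all $k$ with $\beta_k\le\bar b$ is at most $\bar b+1$, which gives (2.5). □

Let $\Gamma_k$ be the sum of the $\Delta_j$ over the pure chains of runs that start in chain $k$, plus $\Delta_k$ if chain $k$ is mixed. Each $\Delta_j$ is counted in exactly one $\Gamma_k$, with $k\le j$. Let $R(I,u)$ be the number of runs that start in a chain with $\beta_k\in I$ and visit $\{g\le u\}$.

**Lemma 2.2:** (i) *Given $\mathcal F_k$, the probability that a run starts in chain $k$ and visits $A_z(u)$, with inverse temperature at most $\beta$ until that visit, is at most $LG_z(u,\beta)$. The same holds for $\{g\le u\}$ and $G$.*

(ii) *On $\{\beta_k\le\bar b\}$, for $d>0$,*

$$\Pr\{\Gamma_k>2d\mid\mathcal F_k\}\le C\eta/d+L\,G(C_0\eta/d,\ \beta_k+2d).\tag{2.6}$$

(iii) *For each interval $I\subset[\beta_0,\bar b]$,*

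$$c\,G(u,\inf I)\,E\,T(I)\le E\,R(I,u)\le C(1+u|I|/\eta).\tag{2.7}$$

**Proof:** (i) Let a run be at $x$. Let $W$ be the expected number of trials that it makes from $x$ at inverse temperatures at most $\beta$. During these trials it leaves by a descent step with probability $(1-t)W$, and by an accepted proposal with probability at least $t\,a(f(x),\beta)W$. The former probability is therefore at most $\theta(f(x),\beta)$. Now multiply along the orbit. A run can start at any of $L$ trials, each time with density at most 1 with respect to $\mu$.

The same argument shows that, once the inverse temperature is at least $\beta$, a run leaves $x$ by a descent step with probability at least $\theta(f(x),\beta)$.

(ii) By (2.4), chain $k$ is mixed with $\Delta_k>d$ with probability at most $C\eta/d$. Otherwise, $\Gamma_k>2d$ implies that the pure chains of the last run started in chain $k$ raise $\beta$ by more than $d$. By (2.2) this run visits $\{g\le C_0\eta/d\}$, and until then $\beta\le\beta_k+2d$. Apply (i).

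(iii) The first inequality follows by counting the runs that start at the first trial of a fresh chain.

When a run first visits $\{g\le u\}$, the next $2L$ trials are descent steps with probability $(1-t)^{2L}$. In that case the run contains a pure chain with $0<\sigma\le Cu$, which raises $\beta$ by at least $\eta/(Cu)$. At most $1+Cu|I|/\eta$ of the runs that start with $\beta_k\in I$ can contain such a chain. This gives the second inequality. □

**Theorem 2.1:** *Assume (C1)–(C4), and let $J=[b_1,b]$ with $\beta_0\le b_1<b$.*

(i) *If some $\beta'>b$ is regular, then $\max\{\Delta_k:\beta_k\le b\}\to0$ in probability, and $E\,T(J)\asymp1/(\eta\ln(1/\eta))$.*

(ii) *If $b_1$ is singular with exponent $s$, then $E\,T(J)\le C\eta^{-s}$.*

**Proof:** Part (ii) is (2.7) with $u=\eta$.

For (i), inequality (2.6) gives $\Pr\{\Gamma_k>2d\mid\mathcal F_k\}\le C\eta/d$ whenever $\beta_k\le b$ and $2d\le\beta'-b$. Fix such a $d$. By (2.5), with probability tending to 1, $\Gamma_k\le2d$ for all $k$ with $\beta_k\le b$. This proves the first assertion.

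On that event, the $\Delta_j$ with $\beta_j\in J$ sum to at least $|J|-2d$. Those counted in a $\Gamma_k$ with $\beta_k<b_1$ belong to a single run, so they sum to at most $2d$. Taking $d\le|J|/8$, we get $\sum_{\beta_k\in J}\min(\Gamma_k,2d)\ge|J|/2$. Integrating the tail bound shows that each term has conditional expectation at most $C\eta\ln(1/\eta)$. This gives the lower bound on $E\,T(J)$, and (2.5) is the upper bound. □

The next lemma shows that beyond a singular value the schedule jumps over a given level instead of creeping up to it. We use the theorem of Choquet & Deny [1960]: if $H$ is bounded and continuous on $\mathbb R$ and $H(v)=E\,H(v+\xi)$ for all $v$, then every point of the support of $\xi$ is a period of $H$.

**Lemma 2.3:** *If some $\beta'<b$ is singular, then for every $K>0$,*

$$\Pr\{b-K\eta\le\beta_k<b\text{ for some }k\}\to0.$$

**Proof:** Let $\varphi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to 1 on $[-K,0]$, and zero outside $[-K-1,1]$. Put

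$$H_\eta(v)=E\max_k\varphi\big(v+(\beta_k-b)/\eta\big).$$

These functions are bounded and 1-Lipschitz. It suffices to show that every locally uniform subsequential limit $H$ vanishes.

Let $\nu\ge1$ be the first fresh chain after chain 0, and put $\xi_\eta=(\beta_\nu-\beta_0)/\eta$. Use the same random numbers for all $\eta$. Then $\xi_\eta\to\xi$ almost surely, where $\xi$ is the sum of $1/\sigma_k$ over $k<\nu$ with $\sigma_k>0$, for the algorithm kept at $\beta_0$. By (2.4), $\Pr\{\xi>0\}>0$.

From chain $\nu$ onwards we see a copy of the algorithm started at $\beta_0+\eta\xi_\eta$. Compare it with a copy started at $\beta_0$ and driven by the same random numbers. As long as the two produce the same points, their inverse temperatures differ by exactly $\eta\xi_\eta$, and a trial separates them with probability at most $\Omega\eta\xi_\eta$. By (2.5), the second copy passes $\bar b$ after an expected number $o(1/\eta)$ of trials. So the copies agree until then with probability tending to 1. The terms $k<\nu$ in $H_\eta(v)$ also vanish with probability tending to 1. Hence

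$$H_\eta(v)=E\,H_\eta(v+\xi_\eta)+o(1).$$

It follows that $H(v)=E\,H(v+\xi)$, so $H$ has a positive period.

Let $s$ be the exponent of $\beta'$, and let $m\ge K+1$. For small $\eta$, (2.7) with $u=1/m$ gives

$$\int_{-m}^mH_\eta(v)\,dv\le(K+2)\,E\,T([b-2m\eta,\ b+2m\eta])\le Cm^s,$$

with $C$ independent of $m$. So the nonnegative periodic function $H$ has mean zero, and $H=0$. □

### 2.5 *Selection of the Result*

**Theorem 2.2:** *Assume (C1)–(C4), and let some $\beta'<b$ be singular. For every $u\le u_0$, with probability tending to 1, the last chain is pure and lies in $A_z(u)$ for some $z\in\Lambda(b)$. In particular, the distance from $Y(b)$ to $\Lambda(b)$ tends to 0 in probability.*

**Proof:** By compactness and monotonicity, there are $\gamma>0$ and $0<\varepsilon<b-\max(\beta_0,\beta')$ such that

$$G_z(u,\beta+2\varepsilon)\le C\big(u+u^\gamma G(u,\beta)\big)\qquad(z\notin\Lambda(b),\ \beta\in[\beta_0,b],\ u\le u_0).\tag{2.8}$$

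Cut $[\beta_0,b-\varepsilon)$ into finitely many intervals of length at most $\varepsilon$. Cut $[b-\varepsilon,b)$ into the intervals $[b-2^{-m}\varepsilon,\ b-2^{-m-1}\varepsilon)$, $m\ge0$. Each interval $I$ obtained satisfies $b-\sup I\ge|I|$.

Fix a large $K$ and keep only the intervals with $|I|\ge K\eta$. For small $\eta$ they cover $[\beta_0,b-2K\eta)$. Put $u_I=2C_0\eta/|I|$. The constants below do not depend on $K$. Summing a geometric series and using (2.7), we have for every fixed $\gamma'>0$

$$\sum_Iu_I^{\gamma'}\le CK^{-\gamma'},\qquad E\,R(I,u_I)\le C.\tag{2.9}$$

Let $s$ be the exponent of $\beta'$. For the dyadic intervals, (2.7) gives $E\,T(I)\le Cu_I^{-s}$. For the others, $u_I=O(\eta)$ and (2.5) applies. Therefore

$$\sum_Iu_I\,E\,T(I)\le o(1)+CK^{s-1}.\tag{2.10}$$

We discard four events.

(a) Some $\beta_k<b$ lies in none of the kept intervals. This has probability $o(1)$ by Lemma 2.3.

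(b) For some $I$, a mixed chain with $\beta_k\in I$ has $\Delta_k>|I|/2$. By (2.4), this has probability at most $C\sum_Iu_IE\,T(I)$.

(c) For some $I$ and some $z\notin\Lambda(b)$, a run starts with $\beta_k\in I$ and visits $A_z(u_I)$, with inverse temperature at most $\inf I+2\varepsilon$ until then. By Lemma 2.2(i), (2.8) and (2.7), this has probability at most

$$C\sum_Iu_I\,E\,T(I)+C\sum_Iu_I^\gamma\,E\,R(I,u_I).$$

(d) For some $I$, a run counted by $R(I,u_I)$ first visits $\{g\le u_I\}$ in one piece, and enters a different piece by the end of the last chain. In between, $g$ must exceed $u_0$. By (C2), this takes at least $c\ln(u_0/u_I)$ descent steps. While $\beta<b$, the run survives each step with probability at most $1/(1+\tau e^{-b\Omega})$. So this event has probability at most $C\sum_Iu_I^{\gamma'}E\,R(I,u_I)$ for some $\gamma'>0$.

By (2.9) and (2.10), the total probability of these events vanishes when first $\eta\downarrow0$ and then $K\to\infty$.

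Suppose that none of them occurs. The last chain starts in a kept interval $I'$ and raises $\beta$ by at least $|I'|\ge K\eta$. By (b) it is pure. By (2.1) it lies in $A_z(C/K)$ for some $z\in Z$.

Let its run have started in a chain with $\beta_k\in I$. By (b), the pure chains of this run, up to and including the last chain, raise $\beta$ by at least $|I|/2$. By (2.2), the run visits $\{g\le u_I\}$ by the end of the last chain, and until that visit $\beta\le\beta_k+|I|\le\inf I+2\varepsilon$. By (c), this visit is in the piece of a leader. By (d), that leader is $z$. □

A selection made at one temperature leaves a trace at all lower temperatures.

**Theorem 2.3:** *Assume (C1)–(C4). Let $b_1>\beta_0$, let some $\beta'<b_1$ be singular, and let $\Lambda(b_1)=\{z\}$. Suppose there are $\rho,s\in(0,1)$ such that $\theta(f(z),b_1)>\rho^s$, and such that $D^lx\in A_z(C\rho^lg(x))$ for all $l$ and all $x$ near $z$. Then there is a $c>0$ such that, for all $b\ge b_1$ and all neighbourhoods $U$ of $z$,*

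$$\liminf_{\eta\downarrow0}\Pr\{Y(b)\in U\}\ge c\,b^{-s}.$$

**Proof:** The constants in this proof do not depend on $b$ or $U$. Choose $b_0<b_1$ with $b_0>\max(\beta_0,\beta',b_1-1)$ and $\theta(f(z),b_0)>\rho^s$. Choose $u$ so small that all orbits from $A_z(u)$ stay in $U$ and satisfy $\theta(f(\cdot),b_0)\ge\rho^s$.

Call chain $k$ *useful* if it is pure, lies in $A_z(u)$, and has $\beta_k<b_1$ and $\beta_{k+1}\ge b_0$. Put $d_k=\min(\Delta_k,1)$ for useful chains, and $d_k=0$ otherwise. By Theorem 2.2, the last chain for each level in $[b_0,b_1]$ is useful with probability tending to 1. Integrating over the level gives

$$\liminf E\sum_kd_k\ge b_1-b_0.\tag{2.11}$$

A chain with $d_k>0$ ends at a point with $g\le C\eta/d_k$. Let $E_k$ be the event that its run survives $\lceil\ln(Cb/d_k)/\ln(1/\rho)\rceil$ further descent steps, and that the next $2L$ trials are descent steps too. Then

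$$\Pr\{E_k\mid\mathcal F_{k+1}\}\ge c\,(d_k/b)^s.$$

For $C$ large enough, on $E_k$ the run contains a chain that raises $\beta$ by at least $b$. It therefore contains the last chain for level $b$, and $Y(b)\in U$.

In particular, all $k$ for which $E_k$ occurs belong to one run. By (2.1) and (C3), a run has boundedly many pure chains with $\Delta_k$ in any one dyadic range. At most $b_1+1$ useful chains have $\Delta_k\ge1$. Hence

$$E\sum_kd_k\le Cb^s\,E\sum_kd_k^{1-s}1_{E_k}\le Cb^s\Pr\{Y(b)\in U\}.$$

Together with (2.11), this completes the proof. □

For comparison, consider the equilibrium of the trials at constant inverse temperature $b$. Run the process beside one that stays put at each descent step, using the same random numbers. If the first process starts no higher, it remains no higher: whenever it accepts a proposal so does the second, and whenever it rejects one the proposal lies above it. (This monotone coupling is familiar from Corcoran & Tweedie [2002].) The second process converges to the Gibbs distribution. So the equilibrium probability of $\{f\ge v\}$, for $v>\min f$, is exponentially small in $b$.

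## 3. SELF-QUENCHING: TWO LOCAL SEARCH PROCEDURES

Throughout this section, $\lambda_z(\beta)=\ln\big(1+\tau a(f(z),\beta)\big)$.

### 3.1 *Gradient Steps*

We make the following assumption.

(G) $n\ge3$, $f\in C^3(\mathbb R^n)$, and $S=\{f\le M\}$ is compact for a regular value $M$. All critical points in $S$ are nondegenerate. The local search is $Dx=x-h\nabla f(x)$, with $h>0$ and $h\sup\|\nabla^2f\|<1$.

Let $Z$ be the set of critical points in $S$. Those that are not local minima are called *saddles*.

The map $D$ is a diffeomorphism of $\mathbb R^n$, and $g(Dx)\asymp g(x)\asymp|\nabla f(x)|^2$. This gives (C2) and (C4). Condition (C1) follows from the Morse lemma, because a nondegenerate quadratic form in at least three variables has a bounded density on a ball.

For (C3), let $x^+$ and $x^-$ be the lengths of the expanding and contracting components of $x-z$. In a small ball about $z$, the inequality $x^+\ge x^-$ is preserved by $D$ and makes $x^+$ grow by a fixed factor. While $x^+<x^-$, the component $x^-$ shrinks by a fixed factor. So during a stay in the ball, $\max(x^+,x^-)\asymp\sqrt g$ first decreases and then increases geometrically. An orbit has boundedly many terms outside these balls, since each such term lowers $f$ by a fixed amount. This proves (C3). It also shows that $\sum|f-f(z)|$ is bounded along a stay.

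Let $r_1\ge\dots\ge r_n>0$ be the eigenvalues of $I-h\nabla^2f(z)$, and define

$$\alpha_z(\beta)=\min_{\omega\ge0}\phi(\omega),\qquad\phi(\omega)=\lambda_z(\beta)\,\omega+\sum_{l=1}^n\big(\tfrac12+\omega\ln r_l\big)^+.\tag{3.1}$$

This exponent is positive and continuous in $\beta$. With $\chi=\ln(e^{\lambda_z}r_1r_2)$, we have

$$\alpha_z>1\ \text{ if }\chi>0,\qquad\alpha_z<1\ \text{ if }\chi<0.\tag{3.2}$$

Indeed, $\phi(\omega)\ge1+\omega\chi+(\frac12+\omega\ln r_3)^+$, which gives the first claim. If $\chi<0$, then $r_2<1$, and $\phi(\omega)=1+\omega\chi$ at $\omega=1/(2\ln(1/r_2))$.

**Definition 3.1:** A saddle $z$ is *transparent* if $(1+\tau V(f(z)))\,r_1\cdots r_n>1$. A point $z\in Z$ is *linearizable* if $D$ is $C^1$-conjugate near $z$ to its derivative at $z$. □

For fixed $f$ and $t$, all saddles are transparent when $h$ is small. Hartman [1960] proved that a $C^2$ local diffeomorphism is $C^1$-linearizable at any fixed point where all eigenvalues have modulus less than 1. So every local minimum is linearizable.

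**Theorem 3.1:** *Assume (G), fix $\beta>0$, and let $u\downarrow0$.*

(i) *If $z$ is linearizable, then $G_z(u,\beta)\ge cu^{\alpha_z(\beta)}$. If in addition all saddles $z'$ with $f(z')>f(z)$ are transparent, then $G_z(u,\beta)\le Cu^{\alpha_z(\beta)}\ln(1/u)$.*

(ii) *$G_z(u,\beta)=O(u)$ if $z$ is a saddle and all saddles are transparent. The same holds if $z$ is a local minimum with $e^{\lambda_z(\beta)}r_n^2>1$.*

**Proof:** The expected number of orbit points that a run visits in a set $A$ is $\int_A\psi\,d\mu$, where

$$\psi(x)=\sum_{k\ge0}1\{D^{-k}x\in S\}\prod_{l=1}^k\frac{\theta(f(D^{-l}x),\beta)}{\det D'(D^{-l}x)}.$$

Since $a(v,\beta)\ge V(v)$, the factors are at most $1-c$ near a transparent saddle. Suppose the backward orbit of $x$ avoids fixed small balls about all other critical points. Then all but boundedly many factors are at most $1-c$, and so $\psi(x)\le C$.

Small balls about local minima are never left, so the backward orbit of a point outside them avoids them. If all saddles are transparent, $\psi$ is thus bounded near each saddle $z$. Then $G_z\le C\mu(A_z(u))\le Cu^{n/2}$, which is the first claim in (ii).

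Now let $z$ be linearizable, and let $U$ be a small box about $z$ in coordinates that make $D$ linear and diagonal. Let $P_k$ be the probability that a run starts in $U$, makes $k$ descent steps within $U$, and is then in $A_z(u)$. The starting points concerned have measure of order $\prod_l\min(1,\sqrt u\,r_l^{-k})$. Because $\sum|f-f(z)|$ is bounded along the stay, the probability of surviving $k$ steps is of order $e^{-\lambda_zk}$. Therefore

$$P_k\asymp u^{\phi(k/\ln(1/u))},\qquad P_k\le Ce^{-\lambda_zk}.$$

It follows that $\max_kP_k\ge cu^{\alpha_z}$ and $\sum_kP_k\le Cu^{\alpha_z}\ln(1/u)$. Since $G_z\ge\max_kP_k$, the lower bound in (i) holds.

A visit to $A_z(u)$ occurs during a stay in $U$. That stay begins either at the start of the run or at an entrance point, that is, a point $x\in U$ with $D^{-1}x\notin U$. At an entrance point, $g(D^{-1}x)\ge c_1$ for some $c_1>0$. If the orbit of $x$ visits $A_z(u)$ and $u$ is small, then $f(x)\ge f(z)-c_1/2$. The earlier points of the orbit then lie in $\{f\ge f(z)+c_1/2\}$. Under the additional hypothesis of (i), this gives $\psi(x)\le C$. Hence $G_z\le C\sum_kP_k$, which proves (i).

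Finally, let $z$ be a local minimum with $e^{\lambda_z}r_n^2>1$. By (3.2), $\alpha_z>1$, so runs that start in $U$ contribute $O(u)$. Any other run enters $U$ at distance at least $c$ from $z$. It then needs $k$ steps with $r_n^k\le C\sqrt u$, which it survives with probability at most $Ce^{-\lambda_zk}\le Cr_n^{2k}\le Cu$. □

**Corollary 3.1:** *Assume (G), and let all saddles be transparent. Put*

$$\beta^*=\inf\big\{\beta>0:\ (1+\tau a(f(z),\beta))\,r_1(z)\,r_2(z)<1\text{ for some local minimum }z\big\}.\tag{3.3}$$

*Then $\beta^*$ is finite, every $\beta<\beta^*$ is regular, and every $\beta>\beta^*$ is singular. For $b>\max(\beta_0,\beta^*)$, the result $Y(b)$ converges in probability to the set of local minima $z$ such that*

$$\alpha_z(\beta)=\min_{z'}\alpha_{z'}(\beta)\le1\quad\text{for some }\beta\in[\beta_0,b],$$

*where $z'$ ranges over the local minima. For fixed $f$ and $t$ and sufficiently small $h$, this set contains only global minima.*

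**Proof:** For a local minimum $z$, the function $a(f(z),\cdot)$ is strictly decreasing. For a global minimum it tends to 0, so $\beta^*$ is finite. The classification of $\beta$ follows from (3.2) and Theorem 3.1.

By Theorem 3.1 and the continuity of the exponents, a point is negligible at $\beta$ in each of three cases: it is a saddle, or $\alpha_z(\beta)>1$, or $\alpha_z(\beta)>\alpha_{z'}(\beta)$ for some local minimum $z'$. Now apply Theorem 2.2.

At a non-global minimum, $a\ge V(f(z))>0$. So for small $h$, (3.2) gives $\alpha_z>1$ at every temperature. □

### 3.2 *Uniformly Contracting Local Search*

We now replace (G) by the following assumption.

(F) Condition (C1) holds, and $S$ is partitioned into finitely many Borel sets $B_z$, $z\in Z$, with $D(B_z)\subset B_z$. Each $B_z$ is a neighbourhood of $z$ in $S$. On $B_z$, the error $e(x)=f(x)-f(z)$ is bounded below by a positive constant outside each neighbourhood of $z$, and $e(Dx)\le q\,e(x)$ with $q<1$. For each $l$, $\mu\{y:e(D^ly)\le u\}$ is bounded by a constant times some positive power of $u$.

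Then $(1-q)e\le g\le e$, and (C2)–(C4) follow.

**Definition 3.2:** $D$ has *order* $p\ge1$ at $z$ if $e(Dx)\asymp e(x)^p$ near $z$. □

**Theorem 3.2:** *Assume (F), and let $b>\beta_0$.*

(i) *Let $D$ have the same order $p>1$ at all $z\in Z$. Then $Y(b)$ converges in probability to the set of global minima. With $\gamma_z=\lambda_z(\beta_0)/\ln p$ and $\gamma_*=\min_z\gamma_z$,*

$$E\,T([\beta_0,b))\asymp(\ln(1/\eta))^{\gamma_*},\qquad\Pr\{Y(b)\in B_z\}\ge c\,(\ln(1/\eta))^{\gamma_*-\gamma_z}.\tag{3.4}$$

(ii) *Let $D$ have order 1 at every global minimum, and order greater than 1 at some other point of $Z$. Then $\Pr\{Y(b)\in B_z\}\to0$ for every global minimum $z$.*

**Proof:** The errors along an orbit have a bounded sum. So on $B_z$ the integrand in (2.3) is of order $e^{-\lambda_z(\beta)N(y)}$. After a fixed number $l_0$ of steps, $e$ is small and the order relation applies. The variable $Q(y)=\ln(1/e(D^{l_0}y))$ has all moments.

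If the order at $z$ is $p>1$, then $\ln(1/e(D^{l_0+j}y))\asymp p^jQ(y)$. Hence

$$\log_p\ln(1/u)-\log_pQ(y)-C\le N(y)\le\log_p\ln(1/u)+C.$$

Uniformly for bounded $\beta$, this gives

$$G_z(u,\beta)\asymp(\ln(1/u))^{-\lambda_z(\beta)/\ln p}.\tag{3.5}$$

So in both parts of the theorem, every $\beta>0$ is singular with every exponent.

If the order at $z$ is 1, then $N(y)\ge c\ln(1/u)$ unless $e(D^{l_0}y)\le\sqrt u$. Hence $G_z(u,\bar b)\le Cu^\gamma$ for some $\gamma>0$. In case (ii) the global minima are therefore not leaders, and Theorem 2.2 proves (ii).

For (i), repeat the proof of Theorem 2.2 with $\Lambda(b)$ replaced by the set of global minima. Only event (c) needs a new estimate. The function $a(v,\beta)$ is strictly increasing in $v$ on the range of $f$. So by (3.5) we can choose $\varepsilon$ and $\gamma>0$ such that, for non-global $z$ and $\beta\in[\beta_0,b]$,

$$G_z(u,\beta+2\varepsilon)\le C(\ln(1/u))^{-\gamma}G(u,\beta).$$

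Event (c) then has probability at most $C(\ln K)^{-\gamma}\sum_IE\,R(I,u_I)$.

We have $b-\inf I\le C|I|$. So a run counted by $R(I,u_I)$ needs only boundedly many further descent steps to raise $\beta$ beyond $b$, and this has conditional probability at least $c$. At most one counted run can succeed in this way. Thus $\sum_IE\,R(I,u_I)\le C$, and the convergence follows.

The upper bound on $E\,T$ is (2.7) with $u=\eta$. For the lower bound, take $d=\sqrt\eta$ and $m=\lfloor c_1(\ln(1/\eta))^{\gamma_*}\rfloor$. The first $k<m$ with $\Gamma_k>2d$, if it exists, has $\beta_k\le\beta_0+2md$. By (2.6), (3.5) and the Lipschitz continuity of $\lambda_z$, such a $k$ exists with probability at most $Cc_1$. This is at most $\frac12$ for small $c_1$. If there is no such $k$, then $\beta_m\le\beta_0+2md<b$.

Finally, consider the event that chain $k$ is fresh, and that its first run lies in $B_z$ and contains a chain that raises $\beta$ by at least $b$. On $\{\beta_k<b\}$ it has conditional probability at least $cG_z(\eta,\beta_0)$. Restricted to $\{\beta_k<b\}$, these events are disjoint, and each implies $Y(b)\in B_z$. Hence $\Pr\{Y(b)\in B_z\}\ge cG_z(\eta,\beta_0)\,E\,T([\beta_0,b))$, which completes (3.4). □

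## 4. EXAMPLES

### 4.1 *Convergence to a Wrong Point*

The selected point can be changed by a perturbation that the Gibbs distribution hardly notices.

**Theorem 4.1:** *Let $f$ and $h$ satisfy (G), let $f$ be quadratic near $z\in Z$, and fix $t$, $L$ and $b>\beta_0$. Suppose that one of the following holds:*

(i) *$z$ is a local minimum;*

(ii) *$z$ is the only saddle, it has index one, and $h$ is sufficiently small in terms of $f$, $t$ and $b$.*

*Then there is a function $\tilde f$ satisfying (G), with the same $S$, $h$, critical points and critical values, for which $Y(b)\to z$ in probability. It can be taken arbitrarily $C^1$-close to $f$, and equal to $f$ outside an arbitrarily small ball about $z$.*

*In case (i), given $s\in(0,1)$, one can also arrange that $\liminf\Pr\{Y(b')\in U\}\ge c\,(b')^{-s}$ for all $b'\ge b$ and all neighbourhoods $U$ of $z$.*

**Proof:** Take $z=0$ and $H=\nabla^2f(0)$ diagonal. Let $\tilde H$ be diagonal, with entries of the same signs as those of $H$, and with $h\|\tilde H\|<1$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. On a small ball $B$ of radius $r_0$ put

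$$\tilde f(x)=f(0)+\tfrac12\langle x,H_xx\rangle,\qquad H_x=H+\zeta\big(\varepsilon\ln(|x|/r_0)\big)(\tilde H-H).$$

Then $\nabla\tilde f=H_xx+O(\varepsilon|x|)$ and $\nabla^2\tilde f=H_x+O(\varepsilon)$. For small $\varepsilon$, (G) is preserved, no critical point is created, and $\Omega$ is unchanged. Near 0 the new map $D$ is linear.

(i) Take $\tilde H=(1-r)I/h$ with $r$ small. The ball $B$ is never left, so an orbit that comes close to another critical point $z'$ has followed the unperturbed map, for which $g(Dx)\ge cg(x)$. To visit $A_{z'}(u)$, a run must either start in $\{g\le\sqrt u\}$, which has measure $O(u^{n/4})$, or survive $c\ln(1/u)$ steps. Hence $G_{z'}(u,\bar b)\le Cu^\gamma$, with $\gamma\in(0,1)$ independent of $r$.

On the other hand, (3.1) gives $\alpha_z\le\ln(1+\tau)/(2\ln(1/r))$, which is less than $\min(\gamma,s)$ for small $r$. By Theorem 3.1(i), every $\beta$ is singular and $z$ is the only possible leader. Apply Theorem 2.2, and then Theorem 2.3 with $b_1=b$ and $\rho=r^2$.

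(ii) Choose $h$ so small that $(1+\tau e^{-\bar b\Omega})r_n^2>1$ at every local minimum. By Theorem 3.1(ii), no local minimum is a leader. Let $\tilde H$ keep the negative entry of $H$, and let its other entries be $(1-r)/h$. At $z$ we then have $e^{\lambda_z}r_1r_2\le2(1+\tau)r<1$ for small $r$. By (3.2) and Theorem 3.1(i), every $\beta$ is singular. Apply Theorem 2.2. □

Case (ii) covers $f(x)=F(x_1)+x_2^2+\dots+x_n^2$, where $F$ is a smooth nondegenerate double well that has bounded second derivative and is quadratic near its local maximum. Gradient descent alone converges to a strict saddle with probability zero (Lee, Simchowitz, Jordan & Recht [2016]). For large $b$, the equilibrium also gives little mass to a neighbourhood of the saddle. Yet the slowly cooled algorithm selects it with probability tending to 1.

For an instance of Theorem 3.2(ii), let $S$ consist of two disjoint unit balls in $\mathbb R^4$. Put $f=|x-z_1|^4$ on the first and $f=\frac12+|x-z_2|^2+|x-z_2|^4$ on the second. Newton's method has order 1 at the global minimum $z_1$ and order 3 at $z_2$. So $Y(b)\to z_2$ in probability, for every $L$ and every $b>\beta_0$.

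### 4.2 *Numerical Values*

Dekkers & Aarts use $t=0.75$. Table 4.1 gives, for this value, the acceptance probability at a local minimum below which (3.3) makes the schedule quench.

*table 4.1 Critical acceptance probability for $t=0.75$:*

| $r_1r_2$ | 0.90 | 0.75 | 0.50 | 0.25 |
|---|---|---|---|---|
| acceptance probability | 0.037 | 0.111 | 0.333 | 1 |

If some minimum has $r_1r_2\le0.25$, every temperature is singular.

For $p=2$ and the same $t$, we have $\gamma_z\le2$ in Theorem 3.2(i). The expected number of chains is then $O(\ln^2(1/\delta))$. If a non-global minimum exists, the failure probability is at least $c/\ln^2(1/\delta)$.

## 5. CONCLUSION AND DISCUSSION

With a fixed chain length, the distance parameter controls the speed of cooling in the intended way only while the temperature is regular. Beyond a singular value, one long descent makes the observed deviation collapse and carries the schedule past the final temperature. The result is the point near which this descent takes place. It is chosen by a competition between depth, which lowers the acceptance probability, and the speed of the local search. Small gradient steps, or a common superlinear order, let depth decide. Otherwise a non-global minimum or a saddle can win.

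The results are limits as $\delta\downarrow0$, with constants that depend on $L$. They concern a local search that depends only on the current point, which excludes quasi-Newton methods with memory. They also concern the current point, and not the best point seen. Additional trials at the final temperature restore equilibrium at a geometric rate independent of $\delta$, since each trial forgets the past with probability at least $p_0$.

When there are several leaders, we have not determined their limiting probabilities. This question, and the effect of a derivative-based stop criterion, remain open.
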